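\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\independent}{\perp\!\!\!\perp}

\title{A short derivation of the semi-parametric theory of structural mean models for instrumented difference-in-differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumented difference-in-differences handles unmeasured confounding by means of a variable that is a valid instrument for trends, though possibly not for levels. For count and rare binary outcomes, Vo et al.\ introduced a multiplicative structural mean model for this design. Their central theorem describes all influence functions for the exposure effect when the covariate-specific time trend is unspecified. In this paper, we give a short proof of that theorem. We use the sign of the residual to write down two bounded perturbations of the observed data density, both of which remain exactly in the model. Orthogonality to these perturbations already determines the answer, so that no projection, approximation argument or implicit function theorem is required. We then show that the associated estimating function is a product of two residuals. This gives a one-line formula for its remainder term, from which asymptotic normality and efficiency follow.
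\end{abstract}

\section{Introduction}

Comparisons of exposed and unexposed individuals in observational data can be distorted by confounders that were never recorded. The instrumented difference-in-differences design addresses this problem with a variable that shifts the exposure trend and has no other bearing on the outcome trend \citep{ye2023}. Building on the structural mean models of \citet{robins1994}, \citet{vo2022,vo2024} adapted the design to multiplicative effects. It has since been extended to case-control sampling \citep{le2026}.

The main result of \citet{vo2022} is their Theorem 2. It gives the orthogonal complement of the nuisance tangent space when the time trend is an unknown function of the covariates, and it is the source of their machine learning estimator. (Numbering and descriptions of proofs refer to the 2022 preprint.) Their proof first treats the trend as known, describes the nuisance tangent space following \citet{tsiatis2006}, and conjectures and verifies a projection onto it. It then states a description of a second tangent space, and solves a pair of conditional equations to find a second projection.

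Other approaches to conditional moment restrictions are available. Efficiency bounds in the presence of unknown functions were obtained by \citet{chamberlain1992}, starting from multinomial distributions, and by \citet{ai2003}. \citet{sueishi2016} constructs a least favorable submodel, and \citet{sueishi2026} derives the tangent set through Kullback--Leibler projections and the implicit function theorem. The argument closest to ours is that of \citet{chen2026} for the partially linear model. They construct submodels for a class of bounded scores and then prove that this class is dense in the tangent space.

In this paper, we show that the theorem can be proved without ever describing the tangent space. The results are those of Vo et al., and our contribution lies in the proofs.

First, we prove their Theorem 2 by testing an element of the orthogonal complement against two explicit scores. Linear perturbations of a density are a standard device \citep[Chapter 25]{vdv1998}. What shortens the proof is the choice of direction. The sign of the residual makes the scores bounded without truncation. Centering it with the baseline outcome as weight makes the model restriction, which concerns a ratio of means, exactly linear along the perturbation. The proof is Section \ref{s:main} of the Supplementary Materials and uses only iterated expectations and the Cauchy--Schwarz inequality. Its first step also yields their Theorem 1.

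Second, we reprove their Proposition 1 and Theorem 3 on the resulting estimator. A single identity, of the mixed bias type studied by \citet{rotnitzky2021}, replaces both the Gateaux derivative calculation and several pages of remainder expansions. The final empirical process step is the usual one \citep{vdv1998,chernozhukov2018}.

\section{Multiplicative structural mean models for instrumented difference-in-differences}

\subsection{Identification}

The data are independent copies of $O=(Z,X,D_0,Y_0,D_1,Y_1)$, with law $P$. Here $Z$ is a binary instrument and $X$ is a vector of covariates. At time $j=0,1$, the exposure $D_j$ is binary and the outcome $Y_j$ is non-negative with finite mean. Write $W=(X,Z)$, and let $Y_j^d$ be the counterfactual outcome under exposure $d$. The structural mean model is
\begin{equation}\label{smm}
E(Y_1^{d^*}\mid W)=E(Y_0^{d}\mid W)\,e^{\beta(X)(d^*-d)+m(X)},\qquad d,d^*=0,1,
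\end{equation}
where $\beta(X)$ is smoothly indexed by a $k$-dimensional parameter $\beta$.

\begin{assumption}\label{a1}
$Y_j=Y_j^d$ on the event $D_j=d$.
\end{assumption}

\begin{assumption}\label{a2}
For some possibly unmeasured $U_0,U_1$, the histories $H_0=(W,U_0)$ and $H_1=(W,U_0,U_1,D_0,Y_0)$ satisfy (i) $Y_j^d\independent D_j\mid H_j$ and (ii) $E(Y_j^1\mid H_j)=e^{\beta(X)}E(Y_j^0\mid H_j)$.
\end{assumption}

Part (ii) is the no-effect-modification assumption of Vo et al., written on the multiplicative scale. With $V_j=Y_je^{-\beta(X)D_j}$, these assumptions give (Section \ref{s:id})
\begin{equation}\label{mom}
E(\epsilon\mid W)=0,\qquad \epsilon=V_1-e^{m(X)}V_0 .
\end{equation}
As in \citet{vo2022}, the statistical model $\mathcal M$ consists of the laws of $O$ that satisfy \eqref{mom} for some $(\beta,m)$. The causal assumptions play no further role.

\subsection{Estimation with baseline covariates}

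Define
\[
\mu=E(V_0\mid W),\qquad \lambda=\mu/E(V_0\mid X),\qquad \sigma^2=E(\epsilon^2\mid W).
\]
We assume that $0<\sigma^2<\infty$, as is needed to state the result of Vo et al. This forces $\mu>0$, since $V_0=V_1=0$ wherever $\mu=0$.

Submodels have their usual meaning. A \emph{regular submodel} is a family $P_t\in\mathcal M$ of laws with positive densities relative to $P_0=P$, parameter values $(\beta_t,m_t)$ and a mean-zero score $s\in L^2(P)$, along which one may differentiate under the integral sign:
\begin{equation}\label{reg}
\frac{d}{dt}E_t\{V_j(\beta_t)\mid W\}\Big|_{t=0}=\cov(V_j,s\mid W)+E\Big(\frac{\partial V_j}{\partial\beta^T}\,\Big|\,W\Big)\dot\beta,\qquad j=0,1.
\end{equation}
A dot denotes a derivative at $t=0$. The original proof relies on this interchange as well.

The nuisance tangent space is the closed span of the scores of regular submodels that hold the target parameter fixed. Its orthogonal complement is taken within the mean-zero functions in $L^2(P)$, and coordinate by coordinate for vector functions. An influence function is a mean-zero, square-integrable $\varphi$ such that $E(\varphi s)$ is the derivative of the target along every regular submodel. In describing influence functions we assume, as do Vo et al., that submodels can move the target in every direction.

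\medskip
\noindent\textbf{Setting 1: $m(X)$ specified.} Let $m(X)=m(X,\gamma)$ be smoothly indexed by a finite-dimensional $\gamma$, and take $\xi=(\beta^T,\gamma^T)^T$ as the target.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2} and model \eqref{smm}, the orthogonal complement of the nuisance tangent space is $\Lambda_1^\perp=\{h(W)\epsilon: h\epsilon\in L^2(P)\}$. The influence functions for $\xi$ are the vectors $h\epsilon$ of such elements with $E(h\,\partial\epsilon/\partial\xi^T)=-I$.
\end{theorem}

\noindent\textbf{Setting 2: $m(X)$ unspecified.} The target is now $\beta$ alone, and $m$ is part of the nuisance.

\begin{theorem}[Main theorem]\label{t2}
Under Assumptions \ref{a1} and \ref{a2} and model \eqref{smm} with $m$ unrestricted, the orthogonal complement of the nuisance tangent space is
\begin{equation}\label{main}
\Lambda_2^\perp=\big\{h(W)\epsilon\in L^2(P):E(h\lambda\mid X)=0\big\}
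=\big\{(d-d^*)\epsilon: d(W)\epsilon\in L^2(P)\big\},
\end{equation}
where
\[
d^*=\frac{\lambda\sigma^{-2}}{E(\lambda^2\sigma^{-2}\mid X)}\,E(d\lambda\mid X).
\]
The influence functions for $\beta$ are the $k$-vectors $h\epsilon$ of such elements with $E(h\,\partial\epsilon/\partial\beta^T)=-I$.
\end{theorem}

The second description in \eqref{main} is that of Vo et al. They normalize with the opposite sign, which replaces $h$ by $-h$. The first description shows that the weights $\sigma^{-2}$ are only a way of parametrizing the space. In particular, every function of $W$ is affine in $Z$, so the elements of $\Lambda_2^\perp$ are the square-integrable functions
\[
c(X)\Big\{Z-\frac{E(ZV_0\mid X)}{E(V_0\mid X)}\Big\}\epsilon .
\]

We now turn to the estimator, for which $\beta(X)=\beta$ is scalar. Put $\theta=e^{-\beta}-1$, so that $V_j=Y_j(1+\theta D_j)$, and fix a function $g=g(W)$. The nuisance parameter is
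\[
\eta=(a_1,\dots,a_6)=E\{(gY_0D_0,\ gY_0,\ Y_0D_0,\ Y_0,\ Y_1D_1,\ Y_1)\mid X\}.
\]
We use it through
\[
v=\theta a_3+a_4=E(V_0\mid X),\qquad
r=\frac{\theta a_1+a_2}{v}=\frac{E(gV_0\mid X)}{v},\qquad
\rho=\frac{\theta a_5+a_6}{v}=\frac{E(V_1\mid X)}{v}.
\]
Define
\[
\psi=(g-r)(V_1-\rho V_0),\qquad J=(g-r)(Y_1D_1-\rho Y_0D_0),\qquad \Psi(\theta,P)=E(\psi).
\]
In $\mathcal M$ we have $\rho=e^m$, so that $\psi=(g-r)\epsilon$ has the form \eqref{main}. Outside $\mathcal M$, the equation $\Psi(\theta,P)=0$ defines $\theta$ as a non-parametric functional. Since $E\{(g-r)V_0\mid X\}=0$, this is the equation $E\{(g-r)(V_1-V_0)\}=0$ used by Vo et al. Their normalizing constant is
\begin{equation}\label{C}
C=E\Big\{\frac{a_2a_3-a_1a_4}{v^2}(V_1-V_0)+(g-r)(Y_1D_1-Y_0D_0)\Big\}.
\end{equation}
Below, a prime means that $(\theta,\eta)$ is replaced by a trial value $(\theta',\eta')$. Expectations remain under $P$ and are assumed to exist.

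\begin{proposition}\label{p1}
Let $\theta>-1$ solve $\Psi(\theta,P)=0$, where $P$ need not lie in $\mathcal M$. Suppose that $v>0$, that $C\neq0$, and that $(g-r)V_1$ and $(g-r)\rho V_0$ are square-integrable. Then $C=E(J)$, and the non-parametric influence function of $\theta$ is $\phi=-\psi/C$. When $C'\ne0$, the remainder $R(\theta',\eta')=\theta'-\theta+E(\phi')$ satisfies
\begin{equation}\label{rem}
C'R(\theta',\eta')=(\theta'-\theta)\{C'-E(J')\}-E\{v(r'-r)(\rho'-\rho)\}.
\end{equation}
\end{proposition}

Section \ref{s:if} checks that $\phi$ is the function given by Vo et al. Let $\hat\eta$ estimate $\eta$, and let $\hat\theta$ solve $\sum_i\phi(O_i;\hat\theta,\hat\eta)=0$. This equation does not involve $C$.

\begin{theorem}[Asymptotic normality and efficiency]\label{t3}
In the setting of Proposition \ref{p1}, let $(\hat\theta,\hat\eta)$ converge in probability to $(\theta,\eta_1)$, and write $\phi_1=\phi(\cdot\,;\theta,\eta_1)\in L^2(P)$. Suppose that
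\begin{enumerate}
\item[(i)] $R(\hat\theta,\hat\eta)=o_P(n^{-1/2})$;
\item[(ii)] the functions $\phi'$, for $(\theta',\eta')$ in a neighborhood of $(\theta,\eta_1)$, form a Donsker class, and $E(\phi'-\phi_1)^2\to0$ as $(\theta',\eta')\to(\theta,\eta_1)$.
\end{enumerate}
Then
\[
\hat\theta-\theta=\frac1n\sum_{i=1}^n\{\phi_1(O_i)-E(\phi_1)\}+o_P(n^{-1/2}).
\]
When $\eta_1=\eta$, it follows that $\sqrt n(\hat\theta-\theta)$ converges in distribution to $N\{0,\var(\phi)\}$, and $\var(\phi)$ is the non-parametric efficiency bound.

Moreover, (i) follows from the other hypotheses if $\|\hat\eta-\eta\|_{L^2(P)}=o_P(n^{-1/4})$, the functions $\eta$ and $\hat\eta$ are uniformly bounded, and $v$ and $\hat v=\hat\theta\hat a_3+\hat a_4$ are bounded away from zero.
\end{theorem}

This statement makes explicit two points that are implicit in the original. The root $\hat\theta$ must be a consistent one, since the equation may have several roots and (ii) is a local condition. The efficiency claim concerns $\eta_1=\eta$, as the discussion after Theorem 3 in \citet{vo2022} also indicates.

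\section{Conclusion}

We have derived the influence functions of the multiplicative structural mean model from two bounded perturbations of the observed data law. The first leaves the time trend unchanged, and shows that an influence function is the residual times a function of $(X,Z)$. The second moves the trend, and supplies the one remaining restriction. The outcomes may be unbounded, and neither the instrument propensity nor the residual variance needs to be bounded away from zero.

We have considered panel data throughout. The extension to repeated cross-sections in \citet{vo2022}, and their version of Proposition \ref{p1} with effect modifiers, are not treated here.

\section*{Supplementary Materials}
\appendix

\section{Identification result}\label{s:id}

Assumptions \ref{a1} and \ref{a2} give
\[
E(V_j\mid H_j,D_j=d)=e^{-\beta(X)d}E(Y_j^d\mid H_j)=E(Y_j^0\mid H_j).
\]
Hence $E(V_j\mid W)=E(Y_j^0\mid W)$, and \eqref{mom} is model \eqref{smm} at $d=d^*=0$.

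\section{Estimation of the multiplicative model}

\subsection{Orthogonal nuisance tangent spaces: proof of Theorems \ref{t1} and \ref{t2}}\label{s:main}

For bounded $s$ and small $|t|$, let $P_t$ have density proportional to $1+ts$ relative to $P$. We call this the \emph{line in direction $s$}. It has score $s-E(s)$, and it satisfies \eqref{reg} with $\beta_t=\beta$ because
\[
E_t(\,\cdot\mid W)=E\{(1+ts)\,\cdot\mid W\}\big/E(1+ts\mid W).
\]
Thus, if the line stays in $\mathcal M$ with the target unchanged, every $\varphi$ in the orthogonal complement has $E(\varphi s)=0$. Fix such a $\varphi$, and put $\tau=E(|\epsilon|\mid W)$, which is positive and finite.

\medskip
\noindent\textbf{Step 1: lines that fix $m$.} For bounded $f(O)$, take
\[
s=f-\sgn(\epsilon)\,E(f\epsilon\mid W)/\tau .
\]
Then $|s|\le2\sup|f|$ and $E(s\epsilon\mid W)=0$. So \eqref{mom} holds along the line, with the same $\beta$ and $m$. Let $h=E\{\varphi\sgn(\epsilon)\mid W\}/\tau$, and note that $E|h\epsilon|\le E|\varphi|$. Conditioning on $W$ gives
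\[
0=E(\varphi s)=E\{f(\varphi-h\epsilon)\}.
\]
The choice $f=\sgn(\varphi-h\epsilon)$ shows that $\varphi=h\epsilon$. This holds in both settings.

\medskip
\noindent\textbf{Step 2: lines that move $m$ (Setting 2).} Put
\[
u=\sgn(\epsilon)-E\{V_0\sgn(\epsilon)\mid W\}/\mu .
\]
Then $|u|\le2$, $E(uV_0\mid W)=0$ and $E(u\epsilon\mid W)=\tau$. Take $s=b(X)\,u\mu/\tau$, where
\[
b(X)=\frac{\sgn E(h\mu\mid X)}{K(X)},\qquad K(X)=e^{-m(X)}+\sum_{z=0,1}\frac{\mu(X,z)}{\tau(X,z)} .
\]
The factor $K$ ensures that $|s|\le 2$ and $|b|\le e^m$. Since $V_1=\epsilon+e^mV_0$,
\[
E\{(1+ts)V_0\mid W\}=\mu,\qquad E\{(1+ts)V_1\mid W\}=(e^m+tb)\mu .
\]
So \eqref{mom} holds along the line, with the same $\beta$ and with $m_t=\log(e^m+tb)$. Therefore
\[
0=E(\varphi s)=E(bh\mu)=E\big\{|E(h\mu\mid X)|/K(X)\big\}.
\]
Hence $E(h\mu\mid X)=0$, which is the same as $E(h\lambda\mid X)=0$.

\medskip
\noindent\textbf{Step 3: the converse and the normalization.} Along any regular submodel,
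\[
E_t\{V_1(\beta_t)\mid W\}=e^{m_t(X)}E_t\{V_0(\beta_t)\mid W\}.
\]
By \eqref{reg} and $\mu>0$, $m_t(X)$ is differentiable at $t=0$, and differentiating gives
\begin{equation}\label{diff}
E(\epsilon s\mid W)+E(\partial\epsilon/\partial\beta^T\mid W)\,\dot\beta=\dot m(X)\,e^{m(X)}\mu .
\end{equation}
Let $h\epsilon\in L^2(P)$; it has mean zero by \eqref{mom}. In Setting 2, suppose that $E(h\mu\mid X)=0$. Multiply \eqref{diff} by $h$ and average, first given $X$. The right-hand side drops out, leaving
\[
E(h\epsilon s)=-E(h\,\partial\epsilon/\partial\beta^T)\,\dot\beta .
\]
Taking $\dot\beta=0$ shows that $h\epsilon\in\Lambda_2^\perp$. Letting $\dot\beta$ vary shows that a vector $h\epsilon$ is an influence function exactly when $E(h\,\partial\epsilon/\partial\beta^T)=-I$. Every influence function lies in $\Lambda_2^\perp$ by definition, so there are no others.

In Setting 1, the right-hand side of \eqref{diff} is $-E(\partial\epsilon/\partial\gamma^T\mid W)\dot\gamma$. The same conclusions follow with $\xi$ in place of $\beta$ and no restriction on $h$. This proves Theorem \ref{t1}.

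\medskip
\noindent\textbf{Step 4: the two sets in \eqref{main} agree.} If $E(h\lambda\mid X)=0$, then $d=h$ has $d^*=0$. Conversely, let $d\epsilon\in L^2(P)$. Then $E\{(d-d^*)\lambda\mid X\}=0$ by the definition of $d^*$. Also $d^*\epsilon\in L^2(P)$, because the Cauchy--Schwarz inequality gives
\[
E(d^{*2}\sigma^2\mid X)=\frac{E(d\lambda\mid X)^2}{E(\lambda^2\sigma^{-2}\mid X)}\le E(d^2\sigma^2\mid X).
\]
This proves Theorem \ref{t2}. \qed

\subsection{Influence function and remainder term: proof of Proposition \ref{p1}}\label{s:if}

The definitions of $r$ and $\rho$ say that $(g-r)V_0$ and $V_1-\rho V_0$ have mean zero given $X$. So for any functions $\tilde r,\tilde\rho$ of $X$, the cross terms vanish when the product is expanded, and
\begin{equation}\label{key}
E\{(g-\tilde r)(V_1-\tilde\rho V_0)\}=\Psi(\theta,P)+E\{v(\tilde r-r)(\tilde\rho-\rho)\}.
\end{equation}
This identity holds at every pair $(\theta,P)$, whether or not $\Psi$ vanishes there.

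\medskip
\noindent\textbf{The remainder.} Each $V_j$ is affine in $\theta$, so $\psi'=(g-r')(V_1-\rho'V_0)+(\theta'-\theta)J'$. By \eqref{key} and $\Psi(\theta,P)=0$,
\[
E(\psi')=E\{v(r'-r)(\rho'-\rho)\}+(\theta'-\theta)E(J').
\]
This is \eqref{rem}, because $\phi'=-\psi'/C'$.

\medskip
\noindent\textbf{The constant.} Since $(a_1'a_4'-a_2'a_3')/v'=a_1'-r'a_3'$, conditioning on $X$ in \eqref{C} gives
\begin{equation}\label{CJ}
C'-E(J')=E\Big[(\rho'-1)(a_1-r'a_3)-(a_1'-r'a_3')\,\frac{\theta'(a_5-a_3)+a_6-a_4}{v'}\Big].
\end{equation}
When $\eta'=\eta$, the fraction equals $\rho'-1$ and the integrand is zero. In particular $C=E(J)$.

\medskip
\noindent\textbf{The influence function.} Let $P_t$ be the line in a bounded mean-zero direction $s$. These scores are dense in the mean-zero part of $L^2(P)$, so they determine the non-parametric influence function. Put $\kappa=|t|+|\theta'-\theta|$. For small $\kappa$,
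\[
(1+ts)V_j(\theta')=V_j\{1+O(\kappa)\},
\]
uniformly in the data. As $V_j\ge0$, passing from $(\theta,P)$ to $(\theta',P_t)$ multiplies $v$ and $\rho$ by $1+O(\kappa)$, and changes $r$ by $O(\kappa)E(|g-r|V_0\mid X)/v$.

Apply \eqref{key} at $(\theta',P_t)$ with $(\tilde r,\tilde\rho)=(r,\rho)$. The last term is $O(\kappa^2)E(|g-r|\rho V_0)$, and the left-hand side is $E[(1+ts)\{\psi+(\theta'-\theta)J\}]$. Hence
\[
\Psi(\theta',P_t)=tE(\psi s)+C(\theta'-\theta)+O(\kappa^2).
\]
The left-hand side is continuous in $\theta'$ by dominated convergence. For a large constant $L$ and small $t\neq0$, it changes sign between $\theta-L|t|$ and $\theta+L|t|$, so it has a root $\theta_t\to\theta$. By the same expansion, any such root satisfies
\[
(\theta_t-\theta)/t\to-E(\psi s)/C=E(\phi s).
\]
Thus $\phi$ is the influence function. \qed

\medskip
For comparison, the expression in Section B.2.3 of \citet{vo2022} is $C^{-1}$ times
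\[
\Big\{\frac{gV_0-rv}{v}-\frac{r(V_0-v)}{v}\Big\}E(V_1-V_0\mid X)-(g-r)(V_1-V_0).
\]
The term in braces is $(g-r)V_0/v$, and $E(V_1-V_0\mid X)=(\rho-1)v$. The display therefore equals $-\psi$. (In their main text, $gV_0$ is misprinted as $\theta Y_0g(D_0+1)$.)

\subsection{Asymptotic normality: proof of Theorem \ref{t3}}

Write $\mathbb P_n$ for the empirical mean, $P$ for the mean over a new observation, and $\hat\phi=\phi(\cdot\,;\hat\theta,\hat\eta)$. We use Lemma 19.24 of \citet{vdv1998}: if random functions $\hat f$ lie in a Donsker class and $P(\hat f-f)^2\to0$ in probability for some $f\in L^2(P)$, then $(\mathbb P_n-P)(\hat f-f)=o_P(n^{-1/2})$. By (ii), it applies to $\hat\phi$ and $\phi_1$ on events with probability tending to one. Since $\mathbb P_n\hat\phi=0$, the definition of $R$ gives
\begin{equation}\label{exp}
\hat\theta-\theta=(\mathbb P_n-P)\hat\phi+R(\hat\theta,\hat\eta)=(\mathbb P_n-P)\phi_1+R(\hat\theta,\hat\eta)+o_P(n^{-1/2}).
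\end{equation}
Under (i), this is the stated expansion. If $\eta_1=\eta$, then $\phi_1=\phi$ and the central limit theorem applies. The limiting variance is the efficiency bound because $\phi$ is the non-parametric influence function.

For the last claim, put $\Delta=|\theta'-\theta|+\|\eta'-\eta\|_{L^2(P)}$. The functions $r'$, $\rho'$ and the integrand of \eqref{CJ} are rational in $(\theta',\eta')$, with powers of $v'$ as denominators. Under the stated bounds, they differ from their values at $(\theta,\eta)$ by $O(\Delta)$ in $L^2(P)$. Hence $C'-E(J')=O(\Delta)$. Likewise $E(J')=C+O(\Delta)$, because
\[
E(J')=E(gY_1D_1)-E\{r'a_5+\rho'(a_1-r'a_3)\}.
\]
So $C'$ stays away from zero as $\Delta\to0$, and \eqref{rem} with the Cauchy--Schwarz inequality gives $R(\theta',\eta')=O(\Delta^2)$. Therefore
\[
R(\hat\theta,\hat\eta)=O_P(|\hat\theta-\theta|^2)+o_P(n^{-1/2}).
\]
Since $\hat\theta$ is consistent, \eqref{exp} now yields $\hat\theta-\theta=O_P(n^{-1/2})$, and (i) follows. \qed

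\end{document}
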